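\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{axiom}{Axiom}
\newtheorem*{newaxiom}{Axiom 3$'$}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S_d^+}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Uniqueness and Detection in Order-Constrained Spectral Causality:\\
A Counterexample, a Correction, and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the main theorem of Rodriguez Dominguez (arXiv:2601.01216), according
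to which five axioms characterize the supremum--infimum dispersion of a spectral
functional. The theorem cannot be proved as stated, because both of its
implications are false: the only dispersion that satisfies the axioms is zero.
The fault lies with Loewner monotonicity. After replacing this one axiom, we give
a short proof of the claimed representation and its converse, in every dimension
and for every compact lag set. We also prove the paper's other principal result,
the separation between entrywise-stable and spectral tests. Its lower bound
follows from one inequality at one alternative and holds at every sample size.
A matching construction shows that this inequality is asymptotically sharp.
\end{abstract}

\tableofcontents

\section{Introduction}

One way to look for directional dependence between two time series is to shift
one of them in time and watch how their joint covariance changes. Each lag $\tau$
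in a set $\cP$ gives a positive semidefinite matrix $C(\tau)$. Rodriguez
Dominguez \cite{RD} measures the change by
\begin{equation}\label{eq:range}
R_\varphi(C)=\sup_{\tau\in\cP}\varphi(C(\tau))-\inf_{\tau\in\cP}\varphi(C(\tau)),
\end{equation}
where $\varphi$ depends only on eigenvalues. Two results are offered in support
of this choice. The main one \cite[Theorem~3.7]{RD} says that a criterion
satisfies five axioms if and only if it has the form \eqref{eq:range}. The other
\cite[Theorems~3.13 and~3.14]{RD} says that a spectral test detects a rank-one
signal at sample sizes where entrywise-stable tests cannot.

We do not give a simpler proof of the first result as stated, since it is false.
One of the axioms asks the criterion to be nondecreasing in the Loewner order.
Every family lies between two constant families,
\[
0\preceq C(\tau)\preceq mI,
\]
and $R_\varphi$ vanishes on both. A monotone $R_\varphi$ is therefore zero. In the
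other direction, $\max_\tau\tr C(\tau)$ satisfies all five axioms and does not
vanish on constant families. Theorem~\ref{thm:false} records these facts.

Two positive results follow. Theorem~\ref{thm:corrected} keeps the other four
axioms and the whole conclusion of the uniqueness theorem, and replaces
monotonicity by a condition on pairwise comparisons. Its proof writes down
$\varphi$ explicitly and uses only compactness and connectedness.
Theorem~\ref{thm:detection} proves the detection separation in a stronger,
nonasymptotic form. Its lower bound needs no probabilistic estimate and no
restriction on the sample size. No result of \cite{RD} is used in any proof.

Section~\ref{sec:related} describes earlier work and the ideas taken from it.
Section~\ref{sec:framework} states the results, and Section~\ref{sec:conclusion}
discusses their scope. The proofs are in the two appendices.

\section{Related Work}\label{sec:related}

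The closest work is \cite{RD}, from which we take the axioms and the testing
problem. We know of no later proof or correction of its theorems. Three older
subjects are relevant.

\subsection{Axioms for Dispersion}

Bickel and Lehmann \cite{BL} order distributions by spread through differences
of quantiles. Rockafellar, Uryasev and Zabarankin \cite{RUZ} distinguish deviation
measures, which vanish on constants, from coherent risk measures, which are
monotone. Our counterexample is an instance of this familiar distinction between
spread and level. The replacement axiom takes a maximum over pairwise
comparisons, in the manner of Roy's union--intersection principle \cite{Roy}.

\subsection{Metric Characterizations of the Line}

A metric space in which every triangle is degenerate embeds in the real line,
apart from certain four-point spaces. This goes back to Menger \cite{Menger}; see
Richmond and Richmond \cite{RR} and, for a proof in the finite case, Szab\'o
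\cite{Szabo}. Step~2 of the proof of Theorem~\ref{thm:corrected} is the connected
case of that result. We prove it directly and claim no novelty for it.

\subsection{Detection of Rank-One Signals}

The limits of rank-one detection in Gaussian noise are well understood
\cite{MRZ,EJ}. In the notation of Section~\ref{subsec:detection}, no test has both
error probabilities tending to zero when $T\delta^2/d$ is a constant less than one
\cite[Corollary~2]{EJ}, so the linear rate cannot be improved. We analyze the
spectral test by the triangle inequality, as in \cite{RD}, and bound the noise by
the standard net argument \cite[Section~4.4]{Vershynin}.

For entrywise-stable tests, the argument of \cite{RD} draws the signal at random,
estimates the largest coordinates of spherical vectors and of a Gaussian matrix,
and then compares the test with and without the signal. We keep only that last
comparison and apply it to a signal with equal entries.

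\section{Order-Constrained Spectral Criteria}\label{sec:framework}

\subsection{Basic Setup}\label{subsec:setup}

Fix $d\ge1$ and a nonempty compact subset $\cP$ of a Euclidean space. Let $\cS$ be
the cone of real positive semidefinite $d\times d$ matrices, with operator norm
$\|\cdot\|_2$ and Loewner order $\preceq$. A \emph{family} is a continuous map
$C:\cP\to\cS$. A \emph{criterion} $\cC$ assigns a real number to each family. A
\emph{spectral functional} is a continuous $\varphi:\cS\to\R$ with
$\varphi(QAQ^\top)=\varphi(A)$ for all $Q\in O(d)$. The axioms of \cite{RD} are as
follows.

\begin{axiom}[Order consistency]
$\cC(C\circ\pi)=\cC(C)$ whenever $\pi$ is an order-preserving bijection of $\cP$
and $C\circ\pi$ is a family.
\end{axiom}

\begin{axiom}[Orthogonal invariance]
$\cC(QCQ^\top)=\cC(C)$ for all $Q\in O(d)$.
\end{axiom}

\begin{axiom}[Loewner monotonicity]
If $C_1(\tau)\preceq C_2(\tau)$ at every lag, then $\cC(C_1)\le\cC(C_2)$.
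\end{axiom}

\begin{axiom}[Second-order sufficiency]
Processes with the same family receive the same value.
\end{axiom}

\begin{axiom}[Continuity]
$\cC$ is continuous under uniform convergence of families.
\end{axiom}

Axiom~4 is already part of the definition of a criterion. Axiom~1 holds for any
criterion that depends only on the set $C(\cP)$, whatever order is put on $\cP$.

When $\cP$ contains distinct points $\tau_0,\tau_1$, we write
\begin{equation}\label{eq:h}
h(\tau)=\min\bigl\{1,\ |\tau-\tau_0|/|\tau_1-\tau_0|\bigr\}.
\end{equation}
For any continuous path $\gamma:[0,1]\to\cS$, the family $\gamma\circ h$ takes its
values on the path, and both endpoints are among those values.

\subsection{Failure of the Axiomatic Characterization}

Theorem~3.7 of \cite{RD} asserts that the criteria satisfying Axioms~1--5 are
exactly the $R_\varphi$ with $\varphi$ a spectral functional. In fact the two
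classes have only the zero criterion in common.

\begin{theorem}[Failure of both implications]\label{thm:false}
\leavevmode
\begin{enumerate}
\item[(i)] The criterion $\cC_{\max}(C)=\max_{\tau\in\cP}\tr C(\tau)$ satisfies
Axioms~1--5 and is not of the form $R_\varphi$.
\item[(ii)] A criterion that satisfies Axiom~3 and vanishes on constant families
is identically zero. In particular, if $|\cP|\ge2$, then $R_\varphi$ violates
Axiom~3 for every nonconstant spectral functional $\varphi$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:false}. The corresponding error in \cite{RD} is
in Lemma~A.3, which treats $\sup-\inf$ as a monotone aggregation rule, and as the
only one. Constant families are, by \cite[Definition~3.1]{RD}, those with no
causality. Part~(ii) thus shows that any nonzero criterion that vanishes in the
absence of causality must give up Axiom~3.

\begin{remark}[Counterexamples from stationary processes]
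The failure does not depend on allowing artificial families. Let $\cP=\{1,2\}$,
let $(\xi_t)$ and $(\zeta_t)$ be independent standard Gaussian white noises, and put
\[
X_t=\xi_t,\qquad
Y_t=\theta_1\xi_{t-1}+\theta_2\xi_{t-2}+(1-\theta_1^2-\theta_2^2)^{1/2}\zeta_t .
\]
The covariance $C(\tau)$ of $(Y_t,X_{t-\tau})$ has eigenvalues $1\pm\theta_\tau$.
For $\theta=(\frac12,0)$ we have $C\preceq2I$, and the largest eigenvalue has
dispersion $\frac12$. The constant family $2I$ comes from two independent white
noises of variance $2$. It has dispersion $0$, while $\cC_{\max}=4$.

Whitening does not help. The squared canonical correlation is
$D(\tau)=\theta_\tau^2$. Passing from $\theta=(\frac12,0)$ to
$\theta=(\frac12,\frac12)$ increases $D$ and lowers its range from $\frac14$ to $0$.
\end{remark}

\subsection{A Corrected Characterization}

We replace Axiom~3 by the requirement that the criterion report the largest
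contrast between two lags, and that contrasts add up.

\begin{newaxiom}[Additive pairwise contrasts]
There is a symmetric function $\rho:\cS\times\cS\to[0,\infty)$ such that
\begin{enumerate}
\item[(a)] $\cC(C)=\sup_{\sigma,\tau\in\cP}\rho(C(\sigma),C(\tau))$ for every
family $C$;
\item[(b)] for all $A,B,F\in\cS$, not necessarily distinct, one of the numbers
$\rho(A,B)$, $\rho(A,F)$, $\rho(B,F)$ is the sum of the other two.
\end{enumerate}
\end{newaxiom}

No continuity or invariance is assumed of $\rho$. If $\cP$ is finite and has at
least two points, then $\rho(A,B)$ must be the value of $\cC$ on any family with
image $\{A,B\}$, so the axiom can be checked directly on $\cC$.

\begin{theorem}[Corrected uniqueness theorem]\label{thm:corrected}
A criterion satisfies Axioms~1, 2, 3\/$'$, 4 and~5 if and only if it equals
$R_\varphi$ for some spectral functional $\varphi$. Moreover, $\varphi$ can be
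chosen Loewner nondecreasing if and only if $\rho$ can be chosen so that
\begin{equation}\label{eq:widen}
\rho(A,B)\le\rho(A',B')\qquad\text{whenever }A'\preceq A\preceq B\preceq B'.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:corrected}. Condition \eqref{eq:widen} is a form
of Loewner monotonicity that a dispersion can have: the contrast does not decrease
when the larger operator grows and the smaller one shrinks.

\begin{remark}[Both parts of the new axiom are needed]\label{rem:needed}
Take $\cP=\{1,2,3\}$ and $d=2$. Each criterion below satisfies Axioms~1, 2, 4
and~5 and vanishes on constant families, but is not of the form $R_\varphi$.

The first is
\[
\cC(C)=\Bigl(\tfrac12\sum_{\sigma<\tau}\bigl(\tr C(\sigma)-\tr C(\tau)\bigr)^2\Bigr)^{1/2}.
\]
On families with image $\{A,B\}$ it equals $|\tr A-\tr B|$, which satisfies~(b).
On a family with traces $0,1,2$ it equals $\sqrt3$ and not $2$, so (a) fails.

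The second is defined by (a) with
$\rho(A,B)=\frac12\sum_{k=1}^2|\lambda_k(A)-\lambda_k(B)|$, where
$\lambda_1\ge\lambda_2$ are the eigenvalues. This is the statistic
$T_{\mathrm{spec}}$ of \cite{RD} for the $1$-Wasserstein metric. The matrices $I$,
$\diag(2,0)$ and $\diag(3,1)$ are at mutual distance $1$, so (b) fails.
\end{remark}

\subsection{Entrywise-Stable and Spectral Detection}\label{subsec:detection}

The second principal result of \cite{RD} concerns the observation
\[
\widehat M=M+T^{-1/2}Z\in\R^{d\times d},
\]
where $Z$ has independent $\mathcal N(0,1)$ entries. The null hypothesis is $M=0$.
The alternative is $M=\delta uv^\top$, with $\delta>0$ and unknown unit vectors
$u,v$. A \emph{test} is a measurable map $\psi:\R^{d\times d}\to[0,1]$ giving the
probability of rejection. It is \emph{nonrandomized} if its values lie in
$\{0,1\}$, and it has level $\alpha\in(0,1)$ if $\E_0\psi\le\alpha$.

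\begin{definition}[Entrywise stability]
A test is \emph{$L$-stable} if $|\psi(A)-\psi(B)|\le L\|A-B\|_\infty$ for all
$A,B$, where $\|A\|_\infty=\max_{a,b}|A_{ab}|$. We write
\[
\beta_L=\sup_\psi\,\inf_{u,v}\,\E_{\delta uv^\top}\psi ,
\]
with the supremum taken over $L$-stable tests of level $\alpha$ that are invariant
under permutations of rows and of columns.
\end{definition}

\begin{theorem}[Detection barrier, spectral rate, and sharpness]\label{thm:detection}
Put $r=8\sqrt{d/T}$ and $\eta=e^{-3d}$. In parts (ii) and (iii), assume
$\eta\le\alpha$.
\begin{enumerate}
\item[(i)] For every $T$, every $L$-stable test $\psi$ of level $\alpha$ satisfies
\[
\inf_{u,v}\E_{\delta uv^\top}\psi\le\alpha+\frac{L\delta}{d}.
\]
If $\psi$ is nonrandomized, then it is identically zero.
\item[(ii)] The null $(1-\alpha)$-quantile $q$ of $\|\widehat M\|_2$ is at most
$r$. For any $t\in[q,r]$, the test $\mathbf 1\{\|\widehat M\|_2\ge t\}$ has level
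$\alpha$. If $T\ge256\,d/\delta^2$, its power is at least $1-\eta$ for all $u,v$.
\item[(iii)] For every $L\ge0$,
\[
0\le\min\Bigl\{1,\alpha+\frac{L\delta}{d}\Bigr\}-\beta_L
\le16\sqrt{\frac{d}{T\delta^2}}+2\eta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:detection}.

\paragraph{Relation to the original statements.}
As $d\to\infty$, part~(ii) gives \cite[Theorem~3.14]{RD} with an explicit
constant. Theorem~3.13 of \cite{RD} asserts that stable, permutation-invariant
tests have worst-case power at most $\alpha+o(1)$ when
$T\le c\,d^2\log d/\delta^2$. The supplement of that paper defines tests to be
nonrandomized. For such tests, part~(i) proves the assertion for all $T$, $L$ and
$\delta$, and shows that it concerns only the test that never rejects. For
randomized tests, part~(i) proves it whenever $L\delta=o(d)$, in particular for
fixed $L$ and $\delta$. Neither case uses permutation invariance or the bound on
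$T$.

\paragraph{The role of the Lipschitz constant.}
For randomized tests the condition $L\delta=o(d)$ cannot be removed: if
$T\delta^2/d\to\infty$, part~(iii) shows that it is equivalent to
$\beta_L\to\alpha$. The scale $d^2\log d$ appears when stability is measured
against the size $\sqrt{\log d/T}$ of the largest noise entry. Indeed, for
$L=\ell\sqrt{T/\log d}$ and $T=c\,d^2\log d/\delta^2$ with $\ell,c>0$ fixed,
part~(iii) gives
\[
\beta_L\longrightarrow\min\{1,\ \alpha+\ell\sqrt c\}.
\]

\section{Conclusion and Future Work}\label{sec:conclusion}

The five axioms of \cite{RD} exclude every nonzero spectral dispersion.
Theorem~\ref{thm:corrected} recovers the intended conclusion under a different
hypothesis. It is a more modest justification of \eqref{eq:range} than the one
originally claimed, because a maximum over pairs of lags is now assumed.
Remark~\ref{rem:needed} shows that the remaining axioms do not supply that
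maximum. It would be useful to derive it from a decision-theoretic requirement.

The detection separation does hold, and its source is the Lipschitz constraint.
Hard thresholding of entries is discontinuous, so the barrier says nothing about
it. We have not examined the vector autoregressive extensions, the consistency
theory, or the empirical study in \cite{RD}.

\appendix

\section{Proofs of the Axiomatic Results}

\subsection{Proof of Theorem~\ref{thm:false}}\label{app:false}

\begin{proof}
(i) The criterion $\cC_{\max}$ depends only on $C(\cP)$, which gives Axioms~1
and~4. The trace is orthogonally invariant, Loewner nondecreasing, and Lipschitz,
which gives Axioms~2, 3 and~5. On the constant family $I$ we have $\cC_{\max}=d$,
whereas every $R_\varphi$ is zero.

(ii) Given $C$, let $m=\max_\tau\|C(\tau)\|_2$. Then $0\preceq C(\tau)\preceq mI$
for all $\tau$, so Axiom~3 gives
\[
0=\cC(0)\le\cC(C)\le\cC(mI)=0.
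\]
If $|\cP|\ge2$, any two matrices $A,B\in\cS$ are values of the family
$(1-h)A+hB$, with $h$ as in \eqref{eq:h}. Hence $R_\varphi\equiv0$ forces
$\varphi(A)=\varphi(B)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:corrected}}\label{app:corrected}

\begin{proof}
Let $\varphi$ be a spectral functional. Then $R_\varphi$ satisfies Axioms~1, 2
and~4 by inspection. It satisfies Axiom~5 because $\varphi$ is uniformly continuous
on bounded subsets of $\cS$. It satisfies Axiom~3$'$ with
$\rho(A,B)=|\varphi(A)-\varphi(B)|$, and \eqref{eq:widen} holds if $\varphi$ is
nondecreasing.

Conversely, suppose that $\cC$ satisfies the axioms. By (b), $\rho$ obeys the
triangle inequality, and taking $A=B=F$ gives $\rho(A,A)=0$. If $|\cP|=1$ or
$\rho(\cdot,0)\equiv0$, then $\cC=0$ and we take $\varphi=0$. Otherwise fix
$E\in\cS$ with $e:=\rho(E,0)>0$ and define
\begin{equation}\label{eq:phi}
\varphi(A)=\frac{\rho(A,0)^2-\rho(A,E)^2+e^2}{2e}.
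\end{equation}
By (b), for each $A$ there is a real $x$ with $|x|=\rho(A,0)$ and
$|x-e|=\rho(A,E)$. Substitution in \eqref{eq:phi} gives $x=\varphi(A)$. Thus
\begin{equation}\label{eq:anchors}
\varphi(0)=0,\quad \varphi(E)=e,\quad
\rho(A,0)=|\varphi(A)|,\quad \rho(A,E)=|\varphi(A)-e|.
\end{equation}

\medskip\noindent\textbf{Step 1: Continuity.}
Fix $A$ and let $B\to A$. The family $(1-h)A+hB$ tends uniformly to the constant
family $A$, on which $\cC$ vanishes. By (a) and Axiom~5,
\[
\rho(A,B)\le\cC\bigl((1-h)A+hB\bigr)\longrightarrow0.
\]
By the triangle inequality, $\rho(\cdot,0)$ and $\rho(\cdot,E)$ are continuous, and
hence so is $\varphi$.

\medskip\noindent\textbf{Step 2: Representation.}
Write $x=\varphi(A)$, $y=\varphi(B)$ and $f=\varphi(F)$. Call the pair $(A,B)$
\emph{good} if $\rho(A,B)=|x-y|$, and \emph{bad} otherwise. If $(A,F)$ and $(B,F)$
are good, then by (b) the number $\rho(A,B)$ is the sum or the absolute difference
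of $|x-f|$ and $|y-f|$. That is,
\begin{equation}\label{eq:two}
\rho(A,B)\in\bigl\{|x-y|,\ |x+y-2f|\bigr\}.
\end{equation}
By \eqref{eq:anchors} this applies with $F=0$ and with $F=E$. Every bad pair
therefore has $\rho(A,B)=|x+y|=|x+y-2e|$, which means
\begin{equation}\label{eq:bad}
\rho(A,B)=x+y=e .
\end{equation}
Suppose that $(A,B)$ is bad. By the intermediate value theorem, the segment from
$0$ to $E$ contains an $F$ with $0<f<e$, $x+f\ne e$ and $y+f\ne e$. Since
\eqref{eq:bad} holds for all bad pairs, $(A,F)$ and $(B,F)$ are good. Now
\eqref{eq:two} gives $e=|e-2f|<e$, a contradiction. So all pairs are good, and (a)
becomes $\cC=R_\varphi$.

\medskip\noindent\textbf{Step 3: Orthogonal invariance.}
For a continuous path $\gamma$ in $\cS$, let
$w(\gamma)=\max(\varphi\circ\gamma)-\min(\varphi\circ\gamma)$. This is the largest
value of $\cC=R_\varphi$ on families with values on the path; it is attained by
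composing $h$ with the subpath between a minimizer and a maximizer. Axiom~2
therefore gives
\begin{equation}\label{eq:w}
w(Q\gamma Q^\top)=w(\gamma)\qquad\text{for every path $\gamma$ and every }Q\in O(d).
\end{equation}

The orbit $\mathcal O=\{QAQ^\top:Q\in O(d)\}$ is compact. It is also path
connected, because $SO(d)$ is path connected and $A$ commutes with the reflection
along one of its eigenvectors. Hence $\varphi(\mathcal O)$ is an interval $[a,b]$.
Suppose that $a<b$. Take a path $\gamma:[0,1]\to\mathcal O$ along which $\varphi$
starts at $a$ and first reaches $b$ at time $1$. Choose $Q$ with
$a<\varphi(Q\gamma(1)Q^\top)<b$. By \eqref{eq:w}, $\varphi$ takes both values $a$
and $b$ along $Q\gamma Q^\top$, and by the choice of $Q$ it does so within some
interval $[0,s]$ with $s<1$. Applying \eqref{eq:w} to $\gamma|_{[0,s]}$ shows that
$\varphi\circ\gamma$ reaches $b$ by time $s$, a contradiction. So $\varphi$ is
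constant on each orbit.

\medskip\noindent\textbf{Step 4: The monotone case.}
Assume \eqref{eq:widen}, and let $0\preceq A\preceq B$. Then
$|\varphi(A)|\le|\varphi(B)|$ and $|\varphi(B)-\varphi(A)|\le|\varphi(B)|$, so
$\varphi(A)$ lies between $0$ and $\varphi(B)$. The same fact for $E\preceq B+E$
gives $\varphi(B+E)\ge e>0$, and for $B\preceq B+E$ it then gives
$\varphi(B)\ge0$. Hence $\varphi(A)\le\varphi(B)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:detection}}\label{app:detection}

\begin{proof}
Write $W=T^{-1/2}Z$.

\medskip\noindent\textbf{(i) The barrier.}
Take $u=v=d^{-1/2}(1,\dots,1)^\top$. Every entry of $M=\delta uv^\top$ equals
$\delta/d$, so
\[
\E\,\psi(M+W)\le\E\,\psi(W)+L\delta/d\le\alpha+L\delta/d .
\]
A nonrandomized stable test is a continuous map from the connected space
$\R^{d\times d}$ to $\{0,1\}$. It is constant, and the constant is $0$ because
$\alpha<1$.

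\medskip\noindent\textbf{(ii) The spectral rate.}
Let $N$ be a maximal $\frac14$-separated subset of the unit sphere of $\R^d$. The
open balls of radius $\frac18$ about its points are disjoint and lie in the ball of
radius $\frac98$, so $|N|\le9^d$. Every unit vector is within $\frac14$ of $N$.
Approximating a leading pair of singular vectors of $Z$ by points of $N$ gives
$\max_{x,y\in N}x^\top Zy\ge\frac12\|Z\|_2$. Each $x^\top Zy$ is standard normal,
so a union bound gives
\[
\mathbb P(\|W\|_2\ge r)
\le\mathbb P\Bigl(\max_{x,y\in N}x^\top Zy\ge4\sqrt d\Bigr)
\le81^d e^{-8d}\le\eta .
\]
Thus the event $G=\{\|W\|_2<r\}$ has probability at least $1-\eta$, and $q\le r$.
The law of $\|W\|_2$ has no atoms, so every threshold $t\ge q$ gives level
$\alpha$. The condition $T\ge256\,d/\delta^2$ says that $\delta\ge2r$. Under any
alternative we then have $\|\widehat M\|_2\ge\delta-r\ge r\ge t$ on $G$.

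\medskip\noindent\textbf{(iii) Sharpness.}
The first inequality follows from (i). For the second, put
$\varepsilon=2r/\delta=16\sqrt{d/(T\delta^2)}$. We may assume $\varepsilon<1$.
Consider the permutation-invariant test
\[
\psi(A)=\min\Bigl\{1,\ \alpha-\eta+\frac Ld\bigl(\|A\|_2-r\bigr)_+\Bigr\}.
\]
It is $L$-stable because $\|A-B\|_2\le d\,\|A-B\|_\infty$. Under the null it equals
$\alpha-\eta$ on $G$, so it has level $\alpha$. Under any alternative,
$\|\widehat M\|_2-r\ge(1-\varepsilon)\delta$ on $G$. Writing
$b=\min\{1,\alpha+L\delta/d\}$, we obtain on $G$
\[
\psi(\widehat M)\ge\min\{1,\ \alpha+(1-\varepsilon)L\delta/d\}-\eta
\ge(1-\varepsilon)b-\eta\ge b-\varepsilon-\eta .
\]
Since $\psi\ge0$, $b\le1$ and $\mathbb P(G^c)\le\eta$, the power is at least
$b-\varepsilon-2\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL}
Bickel, P.~J. and Lehmann, E.~L. (1979). Descriptive statistics for nonparametric
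models IV. Spread. In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial
Volume}, 33--40.

\bibitem{EJ}
El Alaoui, A. and Jordan, M.~I. (2018). Detection limits in the high-dimensional
spiked rectangular model. arXiv:1802.07309.

\bibitem{Menger}
Menger, K. (1928). Untersuchungen \"uber allgemeine Metrik. \emph{Math. Ann.}
\textbf{100} 75--163.

\bibitem{MRZ}
Montanari, A., Reichman, D. and Zeitouni, O. (2014). On the limitation of spectral
methods: From the Gaussian hidden clique problem to rank one perturbations of
Gaussian tensors. arXiv:1411.6149.

\bibitem{RR}
Richmond, B. and Richmond, T. (1997). Metric spaces in which all triangles are
degenerate. \emph{Amer. Math. Monthly} \textbf{104} 713--719.

\bibitem{RUZ}
Rockafellar, R.~T., Uryasev, S. and Zabarankin, M. (2006). Generalized deviations
in risk analysis. \emph{Finance Stoch.} \textbf{10} 51--74.

\bibitem{RD}
Rodriguez Dominguez, A. (2026). Order-constrained spectral causality for
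multivariate time series. arXiv:2601.01216.

\bibitem{Roy}
Roy, S.~N. (1953). On a heuristic method of test construction and its use in
multivariate analysis. \emph{Ann. Math. Statist.} \textbf{24} 220--238.

\bibitem{Szabo}
Szab\'o, P.~G.~N. (2017). A new proof for the characterization of linear
betweenness structures. arXiv:1707.00659.

\bibitem{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\end{thebibliography}

\end{document}
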